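# IMPLICIT EQUALITIES AND FEASIBILITY CONDITIONS IN NONLINEAR $P_*$ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Moré proved that the complementarity problem for a continuous monotone mapping is solvable if it has a strictly feasible point, and Megiddo showed that a feasible point is not enough. We prove that a feasible point is enough, for every continuous monotone or $P_*$-function on the nonnegative orthant, provided that the components which vanish on the whole feasible set are piecewise convex. More generally, it suffices that the subsystems formed by these components satisfy an error bound of Hoffman type whose constant grows like $\omega(\|x\|)$, where $\int^\infty dt/\omega(t)=\infty$. This growth condition is exact: whenever the integral converges, there is a monotone counterexample in three variables. Further examples show that the result does not extend to pseudomonotone or $P(\tau,\alpha,\beta)$ mappings.

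## 1. Introduction

Let $F:\mathbf R^n_+\to\mathbf R^n$ have components $f_1,\dots,f_n$. We write $(\cdot,\cdot)$ for the inner product, $\|\cdot\|$ for the maximum norm, and $e$ for the vector of ones. The complementarity problem asks for an $x^*$ with

$$x^*\ge0,\qquad Fx^*\ge0,\qquad (x^*,Fx^*)=0. \tag{1}$$

A point $u\ge0$ is *feasible* if $Fu\ge0$, and *strictly feasible* if $Fu>0$.

Existence theorems based on feasibility are mainly of two kinds. Those of the first kind need only a feasible point, but assume that $F$ is affine. Cottle [4] proved such a theorem for positive semidefinite matrices, and Cottle, Pang and Venkateswaran [5] extended it to row sufficient matrices, which include the $P_*$-matrices of [13].

Those of the second kind allow nonlinear mappings, but need a strictly feasible point. The prototype is Moré's theorem for continuous monotone mappings [15, Theorem 3.2]. It was extended to pseudomonotone mappings by Karamardian [12], to quasimonotone mappings by Hadjisavvas and Schaible [9], to $P_*$-functions by Zhao and Han [17], and to quasi-$P_*$ and $P(\tau,\alpha,\beta)$ mappings by Zhao and Isac [18]. Moré left open whether strictness can be dropped from his theorem, and Megiddo [14] showed that it cannot.

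Strict feasibility excludes, for instance, every problem in which an equation is written as two inequalities. The nonlinear results known to us which avoid it impose further conditions on the whole mapping, such as strict monotonicity, diagonal dominance or off-diagonal antitonicity [15], or asymptotic conditions [7]. Our purpose is to show that, for $P_*$-functions, further conditions are needed only on the *implicit equalities*, by which we mean the components that vanish at every feasible point. The simplest case of our result reads as follows.

> *Let $F$ be a continuous monotone or $P_*$-function on $\mathbf R^n_+$, and let $u$ be feasible. If each $f_i$ with $f_i(u)=0$ is convex or piecewise affine, then (1) has a solution.*

This contains the theorems of Cottle, of Moré, and of Zhao and Han. It is related to Moré's theorem as the refined Slater condition of convex programming [16, Theorem 28.2] is related to the ordinary one.

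In Section 2 we introduce an error bound with a weight $\omega$, and prove it for piecewise convex functions and for suitable positive multiples of them. Section 3 contains the main result, Theorem 3.3: a feasible problem with a continuous $P_*$-function is solvable if every subsystem of its implicit equalities satisfies this bound and $\int^\infty dt/\omega(t)=\infty$. In Section 4 we show that this is exactly the range of weights for which the theorem holds, and that the theorem fails for the wider classes of [9,12,18].

We assume no differentiability, and $F$ need not be defined outside $\mathbf R^n_+$. Our conditions are sufficient; we do not claim that they are necessary for the solvability of an individual problem.

## 2. Error bounds

Hoffman's theorem [11] bounds the distance to the solution set of a consistent system of linear inequalities by a multiple of the largest violation. We need a variant for the system $f_i\ge0$, $i\in L$, in which distance is measured only in the coordinates outside $L$, while the nearby solution is taken from a fixed compact set.

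For a nonempty $L\subset\{1,\dots,n\}$ and $b>0$, put

$$v_L(x)=\max_{i\in L}\max\{0,-f_i(x)\},\qquad d_L(x,z)=\sum_{j\notin L}|x_j-z_j|,$$

$$Q_L(b)=\{x\ge0:\ x_j\le b\text{ for }j\notin L\}.$$

A *weight* is a continuous nondecreasing function $\omega:[0,\infty)\to(0,\infty)$.

**Definition 2.1.** The mapping $F$ is *$\omega$-regular on $L$* if, for each sufficiently large $b$, there are a $c>0$ and a nonempty compact set $Z\subset Q_L(b)$ such that $v_L=0$ on $Z$ and

$$\min_{z\in Z}d_L(x,z)\le c\,\omega(\|x\|)\,v_L(x)\qquad\text{for all }x\in Q_L(b). \tag{2}$$

Only the components $f_i$ with $i\in L$ enter this definition. We shall verify it by means of the following class of functions.

**Definition 2.2.** A continuous $h:\mathbf R^n_+\to\mathbf R$ is *piecewise convex* if there are finitely many continuous convex functions on $\mathbf R^n_+$, its *pieces*, such that at each point $x$ some piece $g$ satisfies $g(x)=h(x)$. Such a piece is *active* at $x$.

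This class contains the continuous convex and the piecewise affine functions, and it is closed under finite sums, maxima and minima. By continuity, every piece which is active at a point sufficiently close to $x$ is also active at $x$.

**Theorem 2.3.** *Let $\omega$ be a weight, and assume that for each $i\in L$,*

$$f_i=\lambda_i g_i,\quad\text{where } g_i\text{ is piecewise convex and }\lambda_i(x)\ge 1/\omega(\|x\|)\text{ for }x\ge0. \tag{3}$$

*If $v_L(u)=0$ for some $u\ge0$, then $F$ is $\omega$-regular on $L$.*

The proof rests on two lemmas. The first uses the device of stepping back along an asymptotic direction, as in the work of Bertsekas and Tseng [3] on retractive sets.

**Lemma 2.4.** *Let $h\le0$ be piecewise convex. Given $L$ and $b$, there is an $r$ such that for each $x\in Q_L(b)$ some $y\ge0$ satisfies $\|y\|\le r$, $d_L(x,y)=0$ and $h(y)\ge h(x)$.*

**Proof.** For each $x\in Q_L(b)$ choose a point of least Euclidean norm in the nonempty closed set

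$$\{y\ge0:\ d_L(x,y)=0,\ h(y)\ge h(x)\}.$$

If the lemma is false, there is a sequence $\{y^k\}$ of such points with $\|y^k\|_2\to\infty$ and $y^k/\|y^k\|_2\to p$. Here $p\ge0$, and $p_j=0$ for $j\notin L$. Since $p_i>0$ implies $y^k_i\to\infty$, the segment $S_k=\{y^k-tp:0\le t\le1\}$ lies in $\mathbf R^n_+$ for large $k$.

Suppose that a piece $g$ is active at some $w^k\in S_k$ for infinitely many $k$. Then $g(w^k)\le0$ for these $k$. Given $w\ge0$ and $t\ge0$, put $\theta_k=t/\|y^k\|_2$. Once $\theta_k\le1$, convexity gives

$$g\big((1-\theta_k)w+\theta_kw^k\big)\le(1-\theta_k)g(w),$$

and in the limit

$$g(w+tp)\le g(w)\qquad\text{for all }w\ge0,\ t\ge0. \tag{4}$$

There are only finitely many pieces. Hence, for large $k$, every piece which is active somewhere on $S_k$ satisfies (4).

For such a $k$, let $t_0$ be the largest $t\in[0,1]$ with $h(y^k-tp)\ge h(y^k)$. If $t_0<1$, take $t$ slightly larger than $t_0$ and a piece $g$ active at $y^k-tp$. This piece is also active at $y^k-t_0p$, so (4) yields

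$$h(y^k-tp)=g(y^k-tp)\ge g(y^k-t_0p)=h(y^k-t_0p)\ge h(y^k),$$

contrary to the choice of $t_0$. Thus $t_0=1$, and $y^k-p$ belongs to the set from which $y^k$ was chosen. But

$$\|y^k-p\|_2^2=\|y^k\|_2^2-2(y^k,p)+1<\|y^k\|_2^2$$

for large $k$, which contradicts the minimality of $y^k$. ∎

The second lemma combines the usual variational approach to error bounds (see [1]) with the idea behind the fact that constraints $g\ge0$ with $g$ convex need no constraint qualification (see [2]).

**Lemma 2.5.** *Let $h\le0$ be piecewise convex, let $B\subset\mathbf R^n_+$ be a product of compact intervals, and assume that $Z=\{z\in B:h(z)=0\}$ is nonempty. Then there is a $c>0$ such that*

$$\min_{z\in Z}\|y-z\|\le c\,|h(y)|\qquad\text{for all }y\in B.$$

**Proof.** Otherwise, for each $k$ there is a $y^k\in B$ whose distance from $Z$ exceeds $k|h(y^k)|$. In particular, $|h(y^k)|\le D/k$, where $D$ is the diameter of $B$. Let $w^k$ maximize $h(y)-\|y-y^k\|/k$ over $y\in B$. Then

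$$h(w^k)\ge h(y^k)+\|w^k-y^k\|/k,$$

which shows both that $h(w^k)\to0$ and that $w^k\notin Z$.

Pass to a subsequence along which all the $w^k$ have the same active pieces and lie in the relative interior of the same face of $B$. Fix one member $w$ of this subsequence. For any later member $w^k$ and small $t>0$, the point $y=w^k+t(w^k-w)$ lies in $B$, and a piece $g$ active at $y$ is active at $w^k$, hence also at $w$. By convexity,

$$h(y)=g(y)\ge h(w^k)+t\,[h(w^k)-h(w)].$$

On the other hand, the choice of $w^k$ gives $h(y)\le h(w^k)+tD/k$. Therefore $h(w)\ge h(w^k)-D/k$. Letting $k\to\infty$, we obtain $h(w)\ge0$, although $w\notin Z$. ∎

**Proof of Theorem 2.3.** The function $h=\min\{0,\min_{i\in L}g_i\}$ is piecewise convex. By (3), it has the same zeros as $v_L$, and $|h(x)|\le\omega(\|x\|)v_L(x)$.

Let $b>\|u\|$, take $r\ge b$ as in Lemma 2.4, and apply Lemma 2.5 to $B=\{y\in Q_L(b):\|y\|\le r\}$. The corresponding set $Z$ is compact and contains $u$. Given $x\in Q_L(b)$, the point $y$ of Lemma 2.4 lies in $B$, and so

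$$\min_{z\in Z}d_L(x,z)=\min_{z\in Z}d_L(y,z)\le nc\,|h(y)|\le nc\,|h(x)|\le nc\,\omega(\|x\|)v_L(x).\qquad∎$$

## 3. Existence

Our only topological tool is the following theorem of Hartman and Stampacchia [10].

**Theorem 3.1.** *If $B\subset\mathbf R^n$ is nonempty, compact and convex, and $G:B\to\mathbf R^n$ is continuous, then some $y\in B$ satisfies $(w-y,Gy)\ge0$ for all $w\in B$.*

The mappings that we consider are the nonlinear versions [17] of the $P_*$-matrices of [13]. For $x,z\ge0$ write

$$\pi_i(x,z)=(x_i-z_i)[f_i(x)-f_i(z)],$$

and for real $t$ let $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

**Definition 3.2.** The mapping $F$ is a *$P_*$-function* on $\mathbf R^n_+$ if there is a $K\ge1$ such that

$$\sum_{i=1}^n\pi_i(x,z)^-\le K\sum_{i=1}^n\pi_i(x,z)^+\qquad\text{for all }x,z\ge0. \tag{5}$$

The constant is usually written as $1+4\kappa$. The case $K=1$ is that of the monotone mappings.

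**Theorem 3.3.** *Let $F$ be a continuous $P_*$-function on $\mathbf R^n_+$ which has a feasible point, and let*

$$I=\{i:\ f_i(u)=0\text{ for every feasible }u\}.$$

*Assume that $F$ is $\omega$-regular on each nonempty $L\subset I$, where the weight $\omega$ satisfies*

$$\int_0^\infty\frac{dt}{\omega(t)}=\infty. \tag{6}$$

*Then (1) has a solution. Moreover, the set $E$ of those $x$ which satisfy*

$$x\ge0,\qquad Fx+\delta e\ge0,\qquad(x,Fx+\delta e)=0 \tag{7}$$

*for some $\delta>0$ is bounded.*

The use of (7) goes back to Eaves [6]. In Moré's proof, a distant point $x$ is compared with one strictly feasible point. We shall instead construct a comparison point $z$ which depends on $x$ but stays bounded. It need not be feasible; what matters is that, outside $L$, the signs of $Fz$ match those of $x-z$. The point is built in steps of length at most one. Each step improves the relevant components of $Fz$ by a multiple of $1/\omega$, and (6) guarantees that enough improvement accumulates.

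**Lemma 3.4.** *Let $F$ be a continuous $P_*$-function on $\mathbf R^n_+$ which is $\omega$-regular on $L$, and assume (6). Then for each sufficiently large $b$ there is an $R$ with the following property. For each $x\in Q_L(b)$ there is a $z\ge0$ such that $\|z\|\le R$, $v_L(z)=0$, and*

$$(x_j-z_j)f_j(z)\ge|x_j-z_j|\qquad\text{for }j\notin L. \tag{8}$$

**Proof.** Take $c$ and $Z$ from Definition 2.1. Choose $r\ge b$ and $M$ such that $\|z\|\le r$ and $\|Fz\|\le M$ on $Z$, and define

$$\mu_0=-M,\qquad \gamma_m=\frac1{2Kc\,\omega(r+m)},\qquad\mu_m=\mu_{m-1}+\gamma_m\quad(m\ge1).$$

Since $\omega$ is nondecreasing, (6) implies that $\mu_N\ge1$ for some $N$. We show that $R=r+N$ has the required property.

Given $x\in Q_L(b)$, let $z^0$ minimize $d_L(x,\cdot)$ over $Z$, and let $J=\{j\notin L:x_j\ne z^0_j\}$. Define $s\in\mathbf R^n$ by $s_j=\operatorname{sgn}(x_j-z_j^0)$ for $j\in J$ and $s_j=0$ otherwise.

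Suppose that $y\ge0$ and that $y_j$ lies between $z_j^0$ and $x_j$ for every $j\notin L$. Then $y\in Q_L(b)$, and for each $z\in Z$,

$$d_L(y,z)\ge d_L(x,z)-d_L(x,y)\ge d_L(x,z^0)-d_L(x,y)=d_L(y,z^0).$$

Thus $z^0$ is also a nearest point for $y$, and (2) gives

$$d_L(y,z^0)\le c\,\omega(\|y\|)\,v_L(y). \tag{9}$$

We now construct points $z^m\ge0$ such that

$$\|z^m\|\le r+m,\quad d_L(z^m,z^0)=0,\quad v_L(z^m)=0,\quad s_jf_j(z^m)\ge\mu_m\ \ (j\in J). \tag{10}$$

These conditions hold for $m=0$. Assume that $z=z^{m-1}$ has been found. Let $B$ be the set of $y$ such that $z_i\le y_i\le z_i+1$ for $i\in L$, and $y_j$ lies in the closed interval between $z_j=z_j^0$ and $x_j$ for $j\notin L$. Apply Theorem 3.1 to $Gy=Fy-\mu_ms$ on $B$. Varying one coordinate at a time, we see that the resulting point $y$ has the following properties.

(a) For $i\in L$, we have $f_i(y)\le0$ if $y_i>z_i$, and $f_i(y)\ge0$ if $y_i<z_i+1$.

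(b) For $j\in J$, we have $s_jf_j(y)\le\mu_m$ if $y_j\ne z_j$, and $s_jf_j(y)\ge\mu_m$ if $y_j=z_j$.

For $i\in L$, property (a) and $f_i(z)\ge0$ give

$$\pi_i(y,z)\le(y_i-z_i)f_i(y)=-f_i(y)^-.$$

For $j\in J$, property (b) and $s_jf_j(z)\ge\mu_{m-1}$ give

$$\pi_j(y,z)=|y_j-z_j|\,[s_jf_j(y)-s_jf_j(z)]\le\gamma_m|y_j-z_j|.$$

The remaining products vanish. Since $\|y\|\le r+m$, it follows from (5) and (9) that

$$v_L(y)\le K\gamma_m\,d_L(y,z^0)\le K\gamma_m\,c\,\omega(r+m)\,v_L(y)=\tfrac12v_L(y).$$

Hence $v_L(y)=0$. Now (9) shows that $d_L(y,z^0)=0$, and then (b) shows that $s_jf_j(y)\ge\mu_m$ for all $j\in J$. Thus $z^m=y$ satisfies (10).

Since $\mu_N\ge1$, the point $z^N$ has all the required properties. ∎

**Proof of Theorem 3.3.** Suppose that $E$ is unbounded. Then there are pairs $x^k$, $\delta_k>0$ satisfying (7) with $\|x^k\|\to\infty$. After passing to a subsequence, there is a nonempty set $L$ such that $x_i^k\to\infty$ for $i\in L$, while $\{x_j^k\}$ is bounded for $j\notin L$. By (7), for every $j$,

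$$f_j(x^k)\ge-\delta_k,\quad\text{with equality if }x_j^k>0. \tag{11}$$

We first show that $\delta_k\to0$ and $L\subset I$. Let $u$ be any feasible point. If $x_j^k>u_j$, then (11) gives $\pi_j(x^k,u)<0$. If $x^k_j\le u_j$, it gives $\pi_j(x^k,u)\le u_j[f_j(u)+\delta_k]$. Hence (5) implies, for $i\in L$ and large $k$, that

$$(x_i^k-u_i)[f_i(u)+\delta_k]\le K\,[(u,Fu)+\delta_k(u,e)].$$

Consequently $[f_i(u)+\delta_k]/(1+\delta_k)\to0$, so that $\delta_k\to0$ and $f_i(u)=0$. As $u$ was arbitrary, $L\subset I$.

We may therefore apply Lemma 3.4, with $b$ so large that every $x^k$ lies in $Q_L(b)$. Choose $k$ such that $\delta_k\le1$ and $x_i^k>R$ for all $i\in L$. Put $x=x^k$, and let $z$ be the point given by the lemma.

If $i\in L$, then $x_i>z_i$ and $f_i(x)=-\delta_k<0\le f_i(z)$, so that $\pi_i(x,z)<0$. Now let $j\notin L$. If $x_j>z_j$, then (8) and (11) give $f_j(x)<0<f_j(z)$. If $x_j<z_j$, they give $f_j(z)\le-1\le f_j(x)$. Thus $\pi_j(x,z)\le0$ in all cases. The right side of (5) is therefore zero, while the left side is positive. This contradiction shows that $E$ is bounded.

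Finally, take $\rho>0$ such that $(e,x)<\rho$ for all $x\in E$, and apply Theorem 3.1 to $F$ on the simplex $\{x\ge0:(e,x)\le\rho\}$. The resulting point $x^*$ minimizes the linear function $(\cdot,Fx^*)$ on the simplex. By linear programming duality, it satisfies (7) for some $\delta\ge0$ with $\delta[\rho-(e,x^*)]=0$. If $\delta>0$, then $x^*\in E$ and $(e,x^*)=\rho$, which is impossible. Hence $\delta=0$, and $x^*$ solves (1). ∎

Theorems 2.3 and 3.3 together give a criterion that can be read off from the form of the components.

**Corollary 3.5.** *Let $F$ be a continuous $P_*$-function on $\mathbf R^n_+$ which has a feasible point. If every implicit equality is piecewise convex, or more generally has the form (3) for a weight $\omega$ satisfying (6), the same for all of them, then (1) has a solution.*

It is not necessary to know $I$, since $I\subset\{i:f_i(u)=0\}$ for any feasible $u$. If $Fu>0$, then $I$ is empty, and we recover the theorems of Moré and of Zhao and Han. If $F$ is affine, we recover Cottle's theorem and its extension to $P_*$-matrices. Between these two cases, the corollary allows some components to be affine or convex and the others to be merely continuous, as long as each of the latter is positive at some feasible point. Taking for $\omega$ a multiple of $1+t$, we may also divide the piecewise convex components by affine functions which are positive on $\mathbf R^n_+$.

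The last assertion of Theorem 3.3 gives a way of approximating a solution. For each $\delta>0$ the mapping $F+\delta e$ is a strictly feasible $P_*$-function, so (7) has a solution $x(\delta)$. However these solutions are chosen, they remain bounded, even when the solution set of (1) is unbounded. By continuity, each of their limit points as $\delta\to0$ solves (1).

## 4. Classes of functions

We now ask how far the classes of functions in Section 3 can be enlarged. For the weights there is a complete answer.

**Theorem 4.1.** *For a weight $\omega$, the following statements are equivalent.*

(a) *Condition (6) holds.*

(b) *For every $n$, problem (1) is solvable whenever $F$ is a feasible continuous $P_*$-function on $\mathbf R^n_+$ which is $\omega$-regular on each nonempty subset of $I$.*

(c) *Problem (1) is solvable whenever $F$ is a feasible continuous monotone mapping on $\mathbf R^3_+$ whose only implicit equality is $f_3(x)=-x_1/\omega(x_3)$.*

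**Proof.** Theorem 3.3 shows that (a) implies (b), and Theorem 2.3 shows that (b) implies (c). To prove that (c) implies (a), let $W(t)=\int_0^t ds/\omega(s)$, and for $a>0$ define

$$Fx=\big(x_2+W(x_3)-a,\ \ 1-x_1,\ \ -x_1/\omega(x_3)\big). \tag{12}$$

Since $W'=1/\omega$ is nonincreasing, $W$ is concave. Thus for $x,z\ge0$,

$$\begin{aligned}(x-z,Fx-Fz)={}&x_1\,[W(x_3)+W'(x_3)(z_3-x_3)-W(z_3)]\\&+z_1\,[W(z_3)+W'(z_3)(x_3-z_3)-W(x_3)]\ \ge0,\end{aligned}$$

and $F$ is monotone. A point $x\ge0$ is feasible if and only if $x_1=0$ and $x_2+W(x_3)\ge a$, so $I=\{3\}$. Since $f_2=1$ on the feasible set, the solutions of (1) are precisely the points $(0,0,t)$ with $W(t)\ge a$. Hence (c) implies that $W$ is unbounded. ∎

For instance, $\omega(t)=(1+t)[\log(2+t)]^\theta$ with $\theta\ge0$ is admissible if and only if $\theta\le1$.

Next we consider the pieces. The following adaptation of Megiddo's example [14] shows that a single piece with negative curvature can destroy solvability.

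**Example 4.2.** Let $\psi$ be twice continuously differentiable with $\psi''<0$ on $[0,1]$. Every nonconvex $C^2$ function has such a restriction to a suitably parametrized segment. Define

$$\varphi(t)=\psi(t)-\psi(1)-\psi'(1)(t-1)\quad(0\le t\le1),\qquad\varphi(t)=0\quad(t\ge1).$$

Then $\varphi$ is concave, continuously differentiable, and negative on $[0,1)$. The computation made for (12), with $\varphi$ in place of $W$, shows that

$$Fx=\big(1-x_2\varphi'(x_1),\ \varphi(x_1)\big)$$

is monotone on $\mathbf R^2_+$. A point $x\ge0$ is feasible if and only if $x_1\ge1$, and the only implicit equality is $f_2$. Since $x_1f_1(x)\ge1$ at every feasible point, (1) has no solution.

It remains to consider the mapping itself. Moré [15, Example 2.4] showed that feasibility does not suffice for P-functions. For pseudomonotone mappings, that is, those for which $(x-z,Fz)\ge0$ implies $(x-z,Fx)\ge0$, one might expect Corollary 3.5 to hold. Indeed, both of its extreme cases are true: the strictly feasible one by Karamardian [12], and the affine one by Gowda [8]. Nevertheless, it fails with one linear implicit equality.

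**Example 4.3.** In (12) take $\omega(t)=\exp t$ and $a=2$, and multiply the mapping by $\exp x_3$. The result is

$$Fx=\big((x_2-1)\exp x_3-1,\ \ (1-x_1)\exp x_3,\ \ -x_1\big).$$

Multiplication by a positive function turns a monotone mapping into a pseudomonotone one, and changes neither the feasible points nor the solutions. Thus $F$ is pseudomonotone on $\mathbf R^3_+$ and feasible, and its only implicit equality is $f_3(x)=-x_1$. Since $W<1$, problem (1) has no solution.

This example also rules out the quasimonotone and the quasi-$P_*$ mappings on $\mathbf R^n_+$, since these classes contain the pseudomonotone mappings. The other class of Zhao and Isac [18] consists of the $P(\tau,\alpha,\beta)$ mappings, for which

$$(1+\tau)\max_i\pi_i(x,z)+\min_i\pi_i(x,z)\ge-\alpha\|x-z\|^\beta\qquad(x\ne z),$$

where $\tau\ge0$, $\alpha\ge0$ and $0\le\beta<1$.

**Example 4.4.** On $\mathbf R^2_+$ define

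$$Fx=\Big(1,\ \frac{\min\{0,x_1-1\}}{1+x_2}\Big).$$

Here $\pi_1=0$. If $x_2\ge z_2$, then $\pi_2(x,z)\ge(x_2-z_2)f_2(x)\ge-1$, and by symmetry $\pi_2\ge-1$ in all cases. Hence $F$ is a $P(0,1,0)$ mapping on $\mathbf R^2_+$. The feasible points are those with $x_1\ge1$, and the only implicit equality has the form (3) with $\omega(t)=1+t$, which satisfies (6). However, $x_1f_1(x)\ge1$ at every feasible point, so (1) has no solution.

## References

[1] D. Azé and J.-N. Corvellec, "Characterizations of error bounds for lower semicontinuous functions on metric spaces", *ESAIM: Control, Optimisation and Calculus of Variations* 10 (2004) 409–425.

[2] D.P. Bertsekas and A.E. Ozdaglar, "Pseudonormality and a Lagrange multiplier theory for constrained optimization", *Journal of Optimization Theory and Applications* 114 (2002) 287–343.

[3] D.P. Bertsekas and P. Tseng, "Set intersection theorems and existence of optimal solutions", *Mathematical Programming* 110 (2007) 287–314.

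[4] R.W. Cottle, "Note on a fundamental theorem in quadratic programming", *SIAM Journal on Applied Mathematics* 12 (1964) 663–665.

[5] R.W. Cottle, J.-S. Pang and V. Venkateswaran, "Sufficient matrices and the linear complementarity problem", *Linear Algebra and Its Applications* 114/115 (1989) 231–249.

[6] B.C. Eaves, "On the basic theorem of complementarity", *Mathematical Programming* 1 (1971) 68–75.

[7] F. Flores-Bazán and R. López, "Asymptotic analysis, existence and sensitivity results for a class of multivalued complementarity problems", *ESAIM: Control, Optimisation and Calculus of Variations* 12 (2006) 271–293.

[8] M.S. Gowda, "Affine pseudomonotone mappings and the linear complementarity problem", *SIAM Journal on Matrix Analysis and Applications* 11 (1990) 373–380.

[9] N. Hadjisavvas and S. Schaible, "Quasimonotone variational inequalities in Banach spaces", *Journal of Optimization Theory and Applications* 90 (1996) 95–111.

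[10] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations", *Acta Mathematica* 115 (1966) 271–310.

[11] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[12] S. Karamardian, "Complementarity problems over cones with monotone and pseudomonotone maps", *Journal of Optimization Theory and Applications* 18 (1976) 445–454.

[13] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A unified approach to interior point algorithms for linear complementarity problems*, Lecture Notes in Computer Science 538 (Springer, Berlin, 1991).

[14] N. Megiddo, "A monotone complementarity problem with feasible solutions but no complementary solutions", *Mathematical Programming* 12 (1977) 131–132.

[15] J.J. Moré, "Classes of functions and feasibility conditions in nonlinear complementarity problems", *Mathematical Programming* 6 (1974) 327–338.

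[16] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).

[17] Y.B. Zhao and J. Han, "Exceptional family of elements for a variational inequality problem and its applications", *Journal of Global Optimization* 14 (1999) 313–330.

[18] Y.B. Zhao and G. Isac, "Quasi-$P_*$-maps, $P(\tau,\alpha,\beta)$-maps, exceptional family of elements, and complementarity problems", *Journal of Optimization Theory and Applications* 105 (2000) 213–231.
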